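\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cC{\mathcal C}
\def\cZ{\mathcal Z}
\def\cG{\mathcal G}
\def\att{\mathtt{attn}_{\mathtt{CME}}}
\def\nn{\mathtt{nn}}
\def\relu{\mathtt{ReLU}}
\def\mask{\mathtt{msk}}
\def\lin{\mathrm{lin}}
\def\Tr{\operatorname{tr}}

\title{The Sample Complexity of Exact Posterior Attention\\ Is Governed by the Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
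\maketitle

\begin{abstract}
Zhang, Liu, Cai, Wang, and Wang derive two attention mechanisms from exchangeability. The conditional mean embedding (CME) attention computes a Gaussian process posterior mean exactly, and the softmax attention serves as its approximation. They prove that the softmax attention generalizes at a rate independent of the sequence length $L$. We ask whether the exact mechanism does too. We show that it does not, and we determine its sample complexity up to constant factors for long sequences.
\begin{itemize}
\item[-] A Gaussian CME head with token dimension $d$ and key dimension $r$ needs $\Theta(dr\log\Gamma)$ training sequences, where $\Gamma$ is the largest effective dimension of a distribution of keys. For narrow heads this is $\Theta(dr^2\log\log L)$, although there are only $\Theta(dr)$ parameters. For wide heads it is $\Theta(dr\log L)$.
\item[-] With a trainable feedforward layer before the head, the complexity is $\Theta(d^2\log\Gamma)$ for analytic activations such as GELU, and $\Theta(d^2\log L)$ for ReLU.
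\item[-] No schedule for the ridge parameter makes the CME attention both consistent in context and learnable uniformly in $L$.
\end{itemize}
The lower bounds use weights of norm at most one and conditionally i.i.d.\ tokens. They apply to every learning algorithm, even when the regression function belongs to the model.
\end{abstract}

\section{Introduction}

Zhang et al.\ \cite{zhang} model a sequence of tokens as i.i.d.\ draws given a latent variable. When this variable is a Gaussian process that maps keys to values, the posterior mean at a query $q$ is
\[
\att(q,K,V)=V^\top\bigl(\mathfrak K(K,K)+\lambda I\bigr)^{-1}\mathfrak K(K,q).
\]
They call this map the CME attention. They show that it converges to the conditional mean of the value given the key, with an error controlled by an effective dimension. Their generalization bound, which is independent of the length $L$, is proved for a different model, the softmax attention. Both models are permutation invariant, and they have the same parameters. This suggests three questions.
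\begin{itemize}
\item[(a)] How many sequences are needed to train the CME attention itself?
\item[(b)] Does the feedforward layer that produces the keys affect the dependence on $L$?
\item[(c)] Can a suitable ridge parameter $\lambda$ remove that dependence?
\end{itemize}

The answers depend on $L$ through $\Lambda=L/\lambda$. Let $\Gamma$ be the largest effective dimension of a distribution of keys at regularization $1/\Lambda$.
\begin{itemize}
\item[-] For (a), each parameter costs $\log\Gamma$ sequences. Thus the quantity that controls inference within one sequence also controls, through its logarithm, learning across sequences.
\item[-] For (b), the same rule holds with an analytic activation. With ReLU, the activation used in \cite{zhang}, each parameter costs $\log\Lambda$. This is exponentially larger when the key dimension is fixed.
\item[-] For (c), generalization is uniform in $L$ exactly when $\Lambda$ stays bounded. In that case the attention keeps a bias that does not vanish.
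\end{itemize}
The table gives the order of the sample complexity for $\lambda=L^a$. Here $0\le a<1$ and $0<\rho<1$ are fixed, and $L$ exceeds a fixed power of $d$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Layer before the head & General $r$ & $r\le(\log L)^{1-\rho}$ & $r\ge(\log L)^{1+\rho}$\\
\midrule
None & $dr\log\Gamma$ & $dr^2\log\log L$ & $dr\log L$\\
Analytic activation & $d^2\log\Gamma$ & $d^2r\log\log L$ & $d^2\log L$\\
ReLU & $d^2\log L$ & $d^2\log L$ & $d^2\log L$\\
\bottomrule
\end{tabular}
\end{center}

\noindent{\bf Contribution:} The main new step is the lower bound. On a bounded set, the Gaussian kernel only resolves polynomials of degree $O(\log\Lambda)$. One might therefore expect each parameter to carry $O(\log\log\Lambda)$ bits, and this is true of the query matrix. The key matrix, however, sits inside a matrix inverse. We construct $\Gamma^{c}$ locations at which the values of a function of bounded norm obey one approximate linear relation, and this relation involves every location. With these locations, a single ridge regression tests whether one entry of the key matrix belongs to an arbitrary subset of $\Gamma^{c}$ levels. This reads $c\log\Gamma$ bits from every entry, with a constant margin.

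\medskip
\noindent{\bf Discussion:} We treat one head with scalar values and a Gaussian kernel, and we do not optimize constants. As in the generalization theorem of \cite{zhang}, the guarantees are worst-case over data distributions. Our hard distributions are exchangeable, but they do not follow the Gaussian process model.

\subsection*{Related Works}

\noindent{\bf Sequence Length and Generalization.} Edelman et al.\ \cite{edelman} give norm-based bounds for the softmax attention that are logarithmic in $L$. Bounds independent of $L$ appear in \cite{zhang,trauger,furuya}. Yang, Srebro, and Li \cite{yang} show that a multiplicative factor $\log L$ is necessary and sufficient in the VC dimension of hard-attention transformers with unrestricted weights. Their lower bound stores an address in each parameter and a lookup table in the context, and we use the same scheme. In our setting the lookup must be performed by a smooth map with bounded weights, and the task is to determine how large the table can be.

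\medskip
\noindent{\bf Regression as a Layer.} Ridge regression has been used in place of attention \cite{garnelo,wang} and as the inner learner in meta-learning \cite{bertinetto,patacchiola}. Maurer \cite{maurer} bounds the error of learning linear features across tasks, with a polynomial dependence on the inverse regularization. Balcan, Goyal, and Sharma \cite{balcan} bound the pseudo-dimension of tuning one ridge parameter by the logarithm of the number of features, which is infinite for the Gaussian kernel. For the CME attention, covering the parameter space gives $O(\log\Lambda)$ per parameter. We know of no earlier improvement on this bound, and of no lower bound that grows with $L$.

\medskip
\noindent{\bf Approximation of Smooth Kernels.} Our upper bound combines two known tools. One is the Taylor truncation of Gaussian features \cite{cotter}; see \cite{belkin} for related capacity bounds with a fixed kernel. The other is the counting of sign patterns of rational functions \cite{goldberg,anthony}, which \cite{bartlett,balcan} apply to linear solvers. The point sets in our lower bound are inspired by the flat limit of kernel interpolation \cite{driscoll}. We need estimates that are uniform in the dimension and the degree, and we prove them directly.

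\section{Preliminary}

\noindent{\bf Notations.} We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, and $e_i$ for the coordinate vectors. The positive constants $c,C$ depend at most on the activation function, and $\asymp$ denotes equality up to such constants. A term $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly over the dimensions allowed by Assumption \ref{as:long}.

\medskip
\noindent{\bf Reproducing Kernel Hilbert Space.} Keys lie in $\RR^r$. Following \cite[\S5.1]{zhang}, we use the kernel $\mathfrak K(q,k)=\exp(-|q-k|^2/2r)$. We call $a=k/\sqrt r$ the \emph{location} of the key $k$. In terms of locations, the kernel is $\kappa(a,a')=\exp(-|a-a'|^2/2)$. Its RKHS is $\cH$, with norm $\|\cdot\|$ and feature map $\phi(a)=\kappa(a,\cdot)$.

\medskip
\noindent{\bf Attention Mechanism.} Let the keys have locations $a^\ell$ and values $v^\ell\in\RR$. By the representer theorem, $\att(q,K,V)=\hat g(q/\sqrt r)$, where $\hat g\in\cH$ minimizes
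\begin{equation}\label{eq:krr}
\frac1L\sum_{\ell=1}^L\bigl(g(a^\ell)-v^\ell\bigr)^2+\frac{\|g\|^2}{\Lambda},\qquad \Lambda=\frac L\lambda .
\end{equation}
An input consists of tokens $X=(x^\ell)_{\ell\in[L]}$ and a mask $\mask$, all in the unit ball of $\RR^d$. We set
\[
q=W^{\rm q}\nn(\mask),\qquad k^\ell=W^{\rm k}\nn(x^\ell),\qquad v^\ell=\langle w^{\rm v},\nn(x^\ell)\rangle .
\]
The prediction $f_\theta(X,\mask)$ is $\att(q,K,V)$ clipped to $[-1/2,1/2]$. The classes $\cF_\lin$, $\cF_\sigma$, and $\cF_\relu$ correspond to $\nn(x)=x$, $\sigma(Ax)$, and $\relu(Ax)$. The parameters are $W^{\rm q},W^{\rm k}\in\RR^{r\times d}$, $w^{\rm v}\in\RR^d$, and, in the last two classes, $A\in\RR^{d\times d}$. Each has spectral norm at most one.

\begin{assumption}[Analytic Activation]\label{as:act}
The function $\sigma$ is real analytic on an open interval containing $[-1,1]$ and is not affine. It satisfies $\sigma'(0)\ne0$, and $|\sigma(y)|\le|y|$ for $|y|\le1$.
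\end{assumption}

GELU, SiLU, and $\tanh$ are examples.

\begin{assumption}[Long Sequences]\label{as:long}
We have $d\ge8$, $2\le r\le d/2$, $\lambda\ge1/L$, and $\Lambda\ge\max\{\Lambda_0,d^{1000}\}$. Here $\Lambda_0$ is a sufficiently large constant that depends only on $\sigma$.
\end{assumption}

Both assumptions are in force unless we say otherwise.

\section{Attention as a Membership Test}

We first compute the effective dimension. We then show how one head reads about $\log\Gamma$ bits from one coordinate of a key.

\subsection{Effective Dimension and Parity Checks}

For a random key $k$, let $\cC=\EE[\phi(k/\sqrt r)\otimes\phi(k/\sqrt r)]$. We define
\[
\Gamma=\sup\Tr\bigl(\cC(\cC+\Lambda^{-1}I)^{-1}\bigr),
\]
where the supremum is over all laws of $k$ on the unit ball. The trace is the effective dimension in the convergence bound of \cite[\S4.1]{zhang}. We also define
\begin{equation}\label{eq:H}
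u=r\log\Lambda,\qquad m_0=\Bigl\lceil\frac{\log\Lambda}{\log u}\Bigr\rceil,\qquad H=\log\binom{m_0+r}{r}.
\end{equation}
Considering the cases $r\le\log\Lambda$ and $r>\log\Lambda$ shows that $H\ge\log(m_0+r)\ge c\log\log\Lambda$.

\begin{proposition}[Effective Dimension]\label{prop:eff}
We have $\log\Gamma\asymp H$.
\end{proposition}
\begin{proof}
The proof is in \S\ref{app:eff}.
\end{proof}

Fix $0<\rho<1$. The usual estimates for binomial coefficients show that $H$ has order $r\log\log\Lambda$ when $r\le(\log\Lambda)^{1-\rho}$, and order $\log\Lambda$ when $r\ge(\log\Lambda)^{1+\rho}$.

\begin{definition}[Parity Check]
Consider an RKHS with feature map $\varphi$. A \emph{parity check with defect $\gamma$} consists of points $a_0,\dots,a_N$, nonzero numbers $\xi_0,\dots,\xi_N$, and functions $g_0,\dots,g_N$ such that
\[
\Bigl\|\sum_j\xi_j\varphi(a_j)\Bigr\|\le1,\qquad \xi_jg_j(a_i)=\mathbf 1\{i=j\},\qquad\|g_j\|^2\le e^\gamma .
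\]
\end{definition}

The vector $\sum_i\xi_i\varphi(a_i)$ has inner product one with each $g_j$. Its squared distance to each $g_j$ is therefore at most $e^\gamma-1$. Hence, for every function $g$ and every $j$,
\begin{equation}\label{eq:parity}
\Bigl|\sum_i\xi_ig(a_i)\Bigr|\le\|g\|,\qquad\|g_0-g_j\|^2\le4(e^\gamma-1).
\end{equation}
A function that equals one at $a_0$ and vanishes at all the other points thus has norm at least $|\xi_0|$. If we drop any single one of these $N$ zeros, a norm of order $\sqrt\gamma\,|\xi_0|$ suffices.

\begin{lemma}[Large Parity Checks]\label{lem:parity}
Let $\epsilon=1/100$. The Gaussian RKHS on $\RR^{r-1}$ has a parity check with defect $1/u$ such that
\[
\log N\ge cH,\qquad N+1\le\Lambda^\epsilon,\qquad|\xi_j|\le\Lambda^\epsilon,\qquad|a_j|\le\sqrt r\,u^{-3}.
\]
\end{lemma}
\begin{proof}
The construction is in \S\ref{app:parity}.
\end{proof}

\subsection{Reading One Coordinate of a Key}

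Suppose that each token is a copy of one of finitely many \emph{slots}. One slot, the \emph{target}, has location $a_*$, value one, and empirical frequency $\hat p$. All other slots have value zero. Define the energy
\[
E(g)=\frac1L\sum_{\ell\text{ not a target}}g(a^\ell)^2+\frac{\|g\|^2}\Lambda,\qquad E_*=\min\{E(g):g(a_*)=1\}.
\]
Among functions with $g(a_*)=y$, the least value of \eqref{eq:krr} is $\hat p(y-1)^2+E_*y^2$. Therefore
\begin{equation}\label{eq:out}
\hat g(a_*)=\frac{\hat p}{\hat p+E_*},\qquad\text{and the minimum of \eqref{eq:krr} is at most }E_*.
\end{equation}
When the slots are assigned probabilities, we call a sequence \emph{typical} if the frequency of every slot is between $0.9$ and $1.1$ times its probability.

\begin{lemma}[Membership Test]\label{lem:test}
Let $N$ be as in Lemma \ref{lem:parity}, and let $t=\Lambda^{-1/3}$ and $\eta=t/N$. For every $i\in[r]$ and $S\subseteq[N]$, there are $M=2+(r+1)N$ slots with the following properties.
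\begin{itemize}
\item[(i)] Each slot is either fixed or moving. It has probability at least $1/(3M)$ and a base point of norm $o(1)/\sqrt r$. The target is fixed, with probability $1/3$ and base point $0$.
\item[(ii)] Let $w\in[0,t]^r$ satisfy $w_i=j_*\eta$ for some $j_*\in[N]$. Place the fixed slots at their base points, and the moving slots at their base points plus $w$. On every typical sequence,
\[
E_*=o(1)\quad\text{if }j_*\in S,\qquad E_*\ge0.24\quad\text{if }j_*\notin S.
\]
\end{itemize}
\end{lemma}
\begin{proof}
The proof is in \S\ref{app:test}.
\end{proof}

The idea is as follows. To fit the target, the regression needs a large derivative in direction $i$ at $a_0$. A cluster of keys near each other point $a_j$ forces the same derivative to be small there. By the parity check, these constraints together prevent the fit. For $j\in S$, cluster $j$ collapses into a hyperplane when $w_i=j\eta$. Its constraint then disappears, and the fit becomes possible.

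\section{Generalization Error Analysis}

Let $R(f)=\EE[(y-f(X,\mask))^2]$, where $|y|\le1/2$, and let $\hat R(f)$ be the empirical risk on $n$ independent examples. We study
\[
\cG_n(\cF)=\sup\ \EE\Bigl[\sup_{f\in\cF}|R(f)-\hat R(f)|\Bigr],
\]
where the outer supremum is over all laws of $(X,\mask,y)$. Define
\[
D(\cF_\lin)=dr\log\Gamma,\qquad D(\cF_\sigma)=d^2\log\Gamma,\qquad D(\cF_\relu)=d^2\log\Lambda .
\]

\begin{theorem}[Generalization Error]\label{thm:gen}
For each of the three classes and every $n\ge1$,
\[
\cG_n(\cF)\asymp\min\Bigl\{1,\sqrt{D(\cF)/n}\Bigr\}.
\]
The lower bound already holds for the subclass with $W^{\rm q}=W^{\rm k}$ and for a masked prediction task of the following form. The tokens $x^1,\dots,x^{L+1}$ are i.i.d.\ given a latent variable, the mask is $x^{L+1}$ with its last coordinate set to zero, and $y$ is a fixed multiple of the erased coordinate.
\end{theorem}
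\begin{proof}
The upper bound is proved in \S\ref{app:upper} and the lower bound in \S\ref{app:lower}.
\end{proof}

In this task the query has the same law as the keys, so the lower bound is not caused by a distribution shift. For narrow heads, the extra factor $r$ in $\log\Gamma$ comes from training the keys. If $W^{\rm k}$ is frozen in $\cF_\lin$, the upper bound holds with $dr\log\log\Lambda$ in place of $D$; see the end of \S\ref{app:upper}.

\begin{corollary}[Consistency versus Length Independence]\label{cor}
Fix $d\ge8$, $2\le r\le d/2$, and one of the three classes. Let $\lambda_L\ge1/L$ be any schedule. Then $\sup_L\cG_n(\cF)\to0$ as $n\to\infty$ if and only if $L/\lambda_L$ is bounded. If it is bounded, there is a law of keys and values for which the CME attention does not converge to the conditional mean.
\end{corollary}
\begin{proof}
If $L/\lambda_L$ is unbounded, so is $D(\cF)$, and Theorem \ref{thm:gen} gives $\sup_L\cG_n\ge c$ for every $n$. If it is bounded, apply \eqref{eq:lip}, which holds for all $\Lambda>0$. Finally, let all keys equal the query and all values equal one. The attention then outputs $\Lambda/(1+\Lambda)$, while the conditional mean is one.
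\end{proof}

\section{From Uniform Convergence to Arbitrary Learners}

A large uniform deviation does not by itself rule out a good learning algorithm. The next theorem does.

\begin{theorem}[Minimax Lower Bound]\label{thm:minimax}
For each of the three classes there are a fixed mask and a law of $X$, with conditionally i.i.d.\ tokens, that have the following property. For every $n$ and every estimator $\hat f$, possibly with values outside $\cF$, there is a conditional law of $y\in\{\pm1/2\}$ whose regression function $f^*$ belongs to $\cF$ and satisfies
\[
\EE[R(\hat f)]-R(f^*)\ge c\min\{1,D(\cF)/n\}.
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:minimax}.
\end{proof}

Empirical risk minimization has expected excess risk at most $2\cG_n(\cF)$ over the best member of $\cF$. Hence the optimal number of sequences for any sufficiently small constant accuracy is $\Theta(D(\cF))$. In Theorem \ref{thm:minimax} the approximation error is zero, and an exact minimizer has no optimization error. The lower bound therefore also applies to the generalization term in the risk decomposition of \cite[\S5]{zhang}.

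\section{Conclusion}

Permutation invariance and bounded weights do not suffice for generalization that is independent of length. For the CME attention, each parameter costs the logarithm of the effective dimension, and a trainable ReLU layer raises this cost to $\log(L/\lambda)$. We leave open the complexity of several stacked CME layers, the regime where $L$ is small relative to $d$, and the optimal rate when the data follow the Gaussian process model exactly.

\appendix

\section{Parity Checks and the Membership Test}

Throughout the appendix $\epsilon=1/100$, so that $r\le d\le\Lambda^\epsilon$.

\subsection{The Gaussian RKHS}

The Fock space is the RKHS with kernel $e^{\langle x,x'\rangle}$. It consists of the power series $\sum_\alpha c_\alpha x^\alpha$ with finite squared norm $\sum_\alpha\alpha!\,c_\alpha^2$. Multiplication by $e^{-|x|^2/2}$ maps it isometrically onto the Gaussian RKHS \cite{steinwart}. We use two consequences.

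First, the functional $g\mapsto\partial_1^2g(0)=2c_{2e_1}-c_0$ has norm $\sqrt3$ on $\cH$. The kernel is invariant under translations and rotations, so Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|g(a+h)-g(a)-\langle\nabla g(a),h\rangle|\le|h|^2\|g\| .
\end{equation}
Second, split a point as $(x,y)\in\RR^{r-1}\times\RR$. Comparing coefficients gives
\begin{equation}\label{eq:split}
\bigl\|\bar g(x)\,ye^{-y^2/2}\bigr\|=\|\bar g\|,\qquad\|\partial_yg(\cdot,0)\|\le\|g\|
\end{equation}
for all $\bar g$ in the Gaussian RKHS on $\RR^{r-1}$ and all $g\in\cH$.

We also use that $\log\binom{m+r}{r}$ is symmetric, increasing, and subadditive in each of $m$ and $r$. Subadditivity holds because a monomial of degree at most $m+m'$ is a product of monomials of degrees at most $m$ and $m'$.

\subsection{Proof of Lemma \ref{lem:parity}}\label{app:parity}

\begin{proof}
We work in the Fock space, with $\delta=u^{-3}$ and an integer $1\le b\le u$. We build two small parity checks and then take tensor products.

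\medskip
\noindent{\bf Line Block.} In $\RR$, let $a_j=j\delta/b$ for $0\le j\le b$, and let $\pi_j(x)=\prod_{i\ne j}(x-a_i)$. The divided difference $\Delta g=\sum_jg(a_j)/\pi_j(a_j)$ vanishes on polynomials of degree less than $b$. By the mean value theorem for divided differences, $|\Delta(x^{b+i})|\le\binom{b+i}{b}\delta^i$. Since $\binom{b+i}{b}\le(b+1)^i$,
\[
\|\Delta\|^2=\sum_{i\ge0}\frac{\Delta(x^{b+i})^2}{(b+i)!}
\le\frac1{b!}\sum_{i\ge0}\binom{b+i}{b}\frac{\delta^{2i}}{i!}
\le\frac{e^{(b+1)\delta^2}}{b!}=:\nu^2 .
\]
Set $\xi_j=1/(\nu\pi_j(a_j))$ and $g_j=\nu\pi_j$. Expanding the product gives
\[
\|\pi_j\|\le\sum_{i=0}^b\binom bi\delta^i\sqrt{(b-i)!}\le(1+\delta)^b\sqrt{b!}.
\]
We obtain a parity check on $b+1$ points with defect $4b\delta$. Its coefficients satisfy $|\xi_j|\le\sqrt{b!}\,(b/\delta)^b\le u^{5b}$.

\medskip
\noindent{\bf Simplex Block.} In $\RR^b$, let $v_1,\dots,v_{b+1}$ be unit vectors with pairwise inner products $-1/b$. Let $a_0=0$ and $a_j=\delta v_j$. The functional $\Delta g=(b+1)^{-1}\sum_{j\ge1}g(a_j)-g(0)$ satisfies
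\[
\|\Delta\|^2=\frac{e^{\delta^2}+be^{-\delta^2/b}}{b+1}-1\le\frac{\delta^4}{2b}(1+b\delta^2)=:\nu^2 .
\]
Set $\xi_0=-1/\nu$ and, for $j\ge1$, $\xi_j=1/((b+1)\nu)$. Define
\[
g_0(x)=\nu\Bigl(\frac{|x|^2}{\delta^2}-1\Bigr),\qquad
g_j(x)=\nu\Bigl(\frac{|x|^2}{\delta^2}+\frac{b\langle v_j,x\rangle}{\delta}\Bigr).
\]
Substitution shows that $\xi_jg_j(a_i)=\mathbf 1\{i=j\}$. The polynomial $|x|^2$ has squared norm $2b$, so
\[
\|g_0\|^2=(1+b\delta^2)\Bigl(1+\frac{\delta^4}{2b}\Bigr),\qquad
\|g_j\|^2=(1+b\delta^2)\Bigl(1+\frac{b\delta^2}2\Bigr).
\]
We obtain a parity check on $b+2$ points with defect $2b\delta^2$. Its coefficients satisfy $|\xi_j|\le\sqrt{2b}/\delta^2\le u^7$.

\medskip
\noindent{\bf Tensor Products.} The Fock space of a product of Euclidean spaces is the tensor product of their Fock spaces. Given a parity check in each factor, take the Cartesian product of the point sets and multiply the coefficients and the functions. The result is a parity check, and the defects add. Unused coordinates of the points can be set to zero.

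Let $m_1=\lfloor\log\Lambda/(800\log u)\rfloor$. Assumption \ref{as:long} gives $1\le m_1\le u$ and $m_0\le1600m_1$. Let
\[
\mu=\min\{m_1,r-1\},\qquad b=\bigl\lfloor\max\{m_1,r-1\}/\mu\bigr\rfloor .
\]
If $m_1\ge r-1$, take the product of $\mu$ line blocks. Otherwise take the product of $\mu$ simplex blocks. In both cases the points lie in $\RR^{r-1}$ and have norm at most $\sqrt r\delta$. The defect is at most $\max\{4m_1\delta,2r\delta^2\}\le1/u$. There are at most $u^{m_1}\le\Lambda^\epsilon$ points, and the coefficients have absolute value at most $u^{7m_1}\le\Lambda^{7/800}$.

There are also at least $(b+1)^\mu$ points. By subadditivity,
\[
\frac{H}{3200}\le\log\binom{m_1+r-1}{r-1}\le\mu\log\bigl(e(b+2)\bigr)\le4\mu\log(b+1)\le4\log(N+1).
\]
Since $H\to\infty$, this gives $\log N\ge cH$. Finally, passing to the Gaussian RKHS multiplies $\xi_j$ by $e^{|a_j|^2/2}\le2$ and preserves all norms.
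\end{proof}

\subsection{Proof of Lemma \ref{lem:test}}\label{app:test}

\begin{proof}
Place the parity check of Lemma \ref{lem:parity} in the hyperplane $e_i^\perp$. Let $s=|\xi_0|/(10\sqrt\Lambda)$. For $j\in[N]$, let $\omega_j=j$ if $j\in S$, and $\omega_j=0$ otherwise. The slots are as follows.
\begin{itemize}
\item The target is fixed at $a_*=a_0+se_i$, with probability $1/3$.
\item An \emph{anchor} is fixed at $a_0$, with probability $1/3$.
\item For each $j\in[N]$, cluster $j$ has fixed slots at $a_j$ and at $a_j+te_l$ for all $l\ne i$. It has one moving slot with base point $a_j-\omega_j\eta e_i$. Each of these slots has probability $1/(3(r+1)N)$.
\end{itemize}
Translating every base point by $-a_*$ leaves $E_*$ unchanged and gives (i). We prove (ii) before this translation. The moving slot of cluster $j$ lies at $a_j+h_j$, where $h_j=w-\omega_j\eta e_i$ and $|h_j|^2\le rt^2$.

\medskip
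\noindent{\bf The Case $j_*\in S$.} Let $\bar g=\xi_0(g_0-g_{j_*})$. This function equals one at $a_0$ and vanishes at $a_j$ for $j\notin\{0,j_*\}$. For $x\in e_i^\perp$, define
\[
g(x+ye_i)=\bar g(x)\,\frac ys\,e^{(s^2-y^2)/2}.
\]
Then $g(a_*)=1$. By \eqref{eq:parity} and \eqref{eq:split},
\[
\|g\|^2/\Lambda\le400e^{s^2}(e^{1/u}-1)=o(1).
\]
The function $g$ vanishes on $e_i^\perp$. This hyperplane contains the anchor, all fixed cluster slots, and the moving slot of cluster $j_*$. For every other cluster, $g(a_j)=0$ and $\nabla g(a_j)=0$. Hence \eqref{eq:taylor} gives
\[
g(a_j+h_j)^2\le r^2t^4\|g\|^2\le\|g\|^2/\Lambda .
\]
It follows that $E_*\le2\|g\|^2/\Lambda=o(1)$.

\medskip
\noindent{\bf The Case $j_*\notin S$.} Let $g(a_*)=1$. We may assume that $E(g)\le1$, so that $\|g\|\le\sqrt\Lambda$. Every cluster slot has frequency at least $0.15\Lambda^{-2\epsilon}$, so $|g|\le3\Lambda^\epsilon$ at its location. Since $rt^2\sqrt\Lambda\le1$, \eqref{eq:taylor} gives
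\[
t|\partial_lg(a_j)|\le7\Lambda^\epsilon\quad(l\ne i),\qquad
|\langle\nabla g(a_j),h_j\rangle|\le7\Lambda^\epsilon .
\]
For every $j$, coordinate $i$ of $h_j$ has absolute value at least $\eta$, and the other coordinates lie in $[0,t]$. Therefore
\[
|\partial_ig(a_j)|\le7r\Lambda^\epsilon/\eta\le7\Lambda^{1/3+3\epsilon},\qquad j\in[N].
\]
Apply the first inequality of \eqref{eq:parity} to the restriction of $\partial_ig$ to $e_i^\perp$. By \eqref{eq:split},
\[
|\xi_0|\,|\partial_ig(a_0)|\le\sqrt\Lambda+7\Lambda^{1/3+5\epsilon}=(1+o(1))\sqrt\Lambda .
\]
Another application of \eqref{eq:taylor} yields
\[
|1-g(a_0)|\le s|\partial_ig(a_0)|+s^2\sqrt\Lambda\le0.1+o(1).
\]
The anchor has frequency at least $0.3$. Thus $E(g)\ge0.3(0.9-o(1))^2\ge0.24$.
\end{proof}

\section{Upper Bounds}

\subsection{Preliminary of Generalization}

We use the following standard results.
\begin{itemize}
\item[(T1)] If $P(\theta,x)$ is a polynomial of degree at most $\Delta$ in $\theta\in\RR^p$ for each $x$, then the classifiers $x\mapsto\mathbf 1\{P(\theta,x)\ge0\}$ have VC dimension at most $2p\log_2(12\Delta)$ \cite[Theorem 8.3]{anthony}.
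\item[(T2)] A class with values in $[-1/2,1/2]$ and pseudo-dimension at most $V$, where $V\ge1$, has $L^2(Q)$ metric entropy at most $CV\log(e/\zeta)$ at scale $\zeta\le1$, for every probability measure $Q$ \cite{haussler}.
\item[(T3)] If the metric entropy of $\cF$ at scale $\zeta$ is at most $\mathcal N(\zeta)$ in every empirical $L^2$ norm, then $\cG_n(\cF)\le Cn^{-1/2}\int_0^1\sqrt{1+\mathcal N(\zeta)}\,d\zeta$. This is symmetrization and Dudley's inequality, applied to a loss that is bounded by one and is $2$-Lipschitz in the prediction.
\end{itemize}

In terms of features, the attention outputs
\begin{equation}\label{eq:feat}
\langle\phi^{\rm q},(\hat\cC+\Lambda^{-1}I)^{-1}\hat b\rangle,\qquad
\hat\cC=\frac1L\sum_\ell\phi^\ell\otimes\phi^\ell,\qquad
\hat b=\frac1L\sum_\ell v^\ell\phi^\ell,
\end{equation}
where $\phi^{\rm q}$ and $\phi^\ell$ are unit vectors and $|v^\ell|\le1$.

\begin{lemma}[Stability]\label{lem:stab}
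For any $\Lambda>0$, changing every feature vector and value in \eqref{eq:feat} by at most $\zeta\le1$ changes the output by at most $12(1+\Lambda)^2\zeta$.
\end{lemma}
\begin{proof}
Both $\hat\cC$ and $\hat b$ change by at most $3\zeta$, and the new $\hat b$ has norm at most $4$. Both inverses have norm at most $\Lambda$, so they differ by at most $3\Lambda^2\zeta$. Changing the three factors in turn gives the bound $(4\Lambda+12\Lambda^2+3\Lambda)\zeta$.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem \ref{thm:gen}}\label{app:upper}

\begin{proof}
The bound $\cG_n\le1$ is immediate. Let $p$ be the number of parameters. Then $p\le3dr$ for $\cF_\lin$, and $p\le3d^2$ for the other two classes.

\medskip
\noindent{\bf Covering the Parameters.} The map $\phi$ is $1$-Lipschitz. Keys, queries, and values are $C$-Lipschitz in the parameters with respect to the spectral norm. The unit ball of any norm on $\RR^p$ has a $\zeta$-net of size at most $(3/\zeta)^p$. By Lemma \ref{lem:stab} and (T3), for all three classes and all $\Lambda>0$,
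\begin{equation}\label{eq:lip}
\cG_n(\cF)\le C\sqrt{p\log(e+\Lambda)/n}.
\end{equation}
This proves the claim for $\cF_\relu$. We now consider $\cF_\lin$ and $\cF_\sigma$.

\medskip
\noindent{\bf Rational Approximation.} Fix an integer $J\ge1$. By Bernstein's theorem on analytic functions, some polynomial of degree at most $CJ\log\Lambda$ is within $\Lambda^{-5J}$ of $\sigma$ on $[-1,1]$. In $\cF_\sigma$, replace $\sigma$ by this polynomial. The keys, query, and values change by at most $\sqrt d\Lambda^{-5J}\le\Lambda^{-4J}$. In both classes they are now polynomials in $\theta$ of degree at most $CJ\log\Lambda$, and every location satisfies $|a|^2\le4/r\le2$.

Let $m=16m_0J$, and let $T_m$ be the Taylor polynomial of degree $m$ of the exponential. Replace
\[
\phi(a)=e^{-|a|^2/2}\bigl(a^\alpha/\sqrt{\alpha!}\bigr)_\alpha
\qquad\text{by}\qquad
\tilde\phi(a)=T_m(-|a|^2/2)\bigl(a^\alpha/\sqrt{\alpha!}\bigr)_{|\alpha|\le m}.
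\]
We have $rm\ge16u/\log u\ge16\sqrt u$ and $u^{m_0}\ge\Lambda$. Therefore
\begin{equation}\label{eq:tail}
\sum_{j>m}\frac{|a|^{2j}}{j!}\le\frac{(4/r)^m}{m!}\le\Bigl(\frac{4e}{rm}\Bigr)^m\le u^{-m/2}\le\Lambda^{-8J}.
\end{equation}
This bounds both the squared norm of the discarded features and the error of $T_m$. Hence $\|\phi(a)-\tilde\phi(a)\|\le4\Lambda^{-4J}$. By Lemma \ref{lem:stab}, the two replacements change the output by at most
\[
60(1+\Lambda)^2\Lambda^{-4J}\le e^{-J}/2,
\]
uniformly over inputs and admissible parameters.

\medskip
\noindent{\bf Counting Sign Patterns.} The new features have dimension $N_m=\binom{m+r}{r}$, and $\log N_m\le16JH$ by subadditivity. By Cramer's rule, the new output on a given input is a ratio $P(\theta)/Q(\theta)$ of polynomials of degree at most
\[
\Delta=CN_m\,m\,J\log\Lambda .
\]
The denominator is the determinant of a positive definite matrix, so it is positive. Since $m\le N_m$ and $\log\log\Lambda\le CH$, we have $\log\Delta\le CJH$.

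Applying (T1) to $P-yQ$ bounds the pseudo-dimension of the approximating class by $CpJH$. Clipping does not increase the pseudo-dimension. By (T2), the entropy of $\cF$ at scale $e^{-J}$ is at most $CpHJ^2$. We may thus take $\mathcal N(\zeta)=CpH\log^2(e/\zeta)$ in (T3), which gives $\cG_n\le C\sqrt{pH/n}$. Proposition \ref{prop:eff} completes the proof.
\end{proof}

If $W^{\rm k}$ is frozen in $\cF_\lin$, the inverse does not depend on the trained parameters. The degree is then at most $Cm$, so $H$ may be replaced by $\log(2m_0)\le C\log\log\Lambda$.

\subsection{Proof of Proposition \ref{prop:eff}}\label{app:eff}

\begin{proof}
The operator $\cC(\cC+\Lambda^{-1}I)^{-1}$ is bounded above by both $I$ and $\Lambda\cC$. Use the first bound on the features of degree at most $16m_0$, and the second on the remaining features. By \eqref{eq:tail} with $J=1$, we get $\Gamma\le e^{16H}+\Lambda^{-7}$.

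For the other direction, let $G$ be the Gram matrix of the points in Lemma \ref{lem:parity}. Given $y\in\RR^{N+1}$, the function $g=\sum_jy_j\xi_jg_j$ satisfies $g(a_j)=y_j$ and $\|g\|^2\le2\Lambda^{3\epsilon}|y|^2$. Also,
\[
|y|^2=\Bigl\langle g,\sum_jy_j\phi(a_j)\Bigr\rangle\le\|g\|\,(y^\top Gy)^{1/2}.
\]
Thus every eigenvalue of $G/(N+1)$ is at least $\Lambda^{-4\epsilon}/2\ge1/\Lambda$. These are the nonzero eigenvalues of $\cC$ for the uniform law on the keys $\sqrt r\,a_j$, which lie in the unit ball. Hence $\Gamma\ge(N+1)/2$, and $\log\Gamma\ge cH$.
\end{proof}

\section{Lower Bounds}

\subsection{Storing Bits in the Parameters}

Write $x^\circ$ for the token $x$ with its last coordinate set to zero.

\begin{lemma}[Shattering of Latent Variables]\label{lem:shatter}
For each of the three classes there are a set $\cZ$ with $|\cZ|\ge cD(\cF)$, a token $x_*$, a constant $v_0\in(0,1/2]$, and parameters $\theta_b$ with $W^{\rm q}=W^{\rm k}$, indexed by $b\in\{0,1\}^\cZ$, such that the following holds.
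\begin{itemize}
\item[(i)] Each $z\in\cZ$ has a token law $\mu_z$ that does not depend on $b$. It is given by $M\le4\Lambda^{2\epsilon}$ slots, each with probability at least $1/(3M)$. The target slot holds $x_*$ and has probability $1/3$. Only $x_*$ has a nonzero last coordinate.
\item[(ii)] Under every $\theta_b$, the token $x_*$ has value $v_0$, and the other tokens have value zero. The key of a token does not depend on its last coordinate.
\item[(iii)] On every typical sequence from $\mu_z$, the keys under $\theta_b$ satisfy $E_*=o(1)$ if $b_z=1$, and $E_*\ge0.24$ if $b_z=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B=\lfloor d/8\rfloor$. In each construction, the parameters contain a block $U$ with $B$ columns. The entry $U_{il}$ stores an address $j_{il}\in[N]$. A latent variable is a triple $z=(i,l,\iota)$ with $1\le\iota\le\lfloor\log_2N\rfloor$. Its set is
\[
S_\iota=\{j\in[N]:\text{bit }\iota\text{ of }j-1\text{ equals one}\}.
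\]
Given $b$, we choose the addresses so that $j_{il}\in S_\iota$ exactly when $b_{(i,l,\iota)}=1$. It remains to find tokens that test whether $j_{il}\in S_\iota$. A token has blocks $x',x'',x'''$ and a last coordinate $x_d$. All coordinates and weights that we do not specify are zero.

\medskip
\noindent{\bf Linear Class.} Take $N,t,\eta$ from Lemma \ref{lem:test}. Let $x'\in\RR^r$, $x''\in\RR^B$, and $U\in\RR^{r\times B}$. Set
\[
W^{\rm k}x=x'/2+Ux'',\qquad U_{il}=2\sqrt r\,\eta j_{il},\qquad w^{\rm v}=e_d .
\]
For $z=(i,l,\iota)$, use the slots of Lemma \ref{lem:test} for coordinate $i$ and the set $S_\iota$. A slot with base point $a$ has $x'=2\sqrt r\,a$. A moving slot also has $x''=e_l/2$. The target is $x_*=e_d/2$, so $v_0=1/2$.

The moving locations are shifted by $w=(\eta j_{i'l})_{i'\in[r]}\in[0,t]^r$, so Lemma \ref{lem:test} gives (iii). All norm constraints hold because $|x'|=o(1)$ and $\|U\|_{\rm F}\le2d^2t=o(1)$. Finally, $|\cZ|=rB\lfloor\log_2N\rfloor\ge cdrH$.

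\medskip
\noindent{\bf Analytic Class.} Since $\sigma(0)=0$ and $\sigma'(0)\ne0$, the function $\sigma$ has a Lipschitz inverse near zero. Since $\sigma$ is analytic and not affine, there are arbitrarily small $\beta>0$ with $\sigma(\beta)\ne0$ and $\sigma'(\beta)\ne\sigma'(0)$. Fix a sufficiently small such $\beta$. Then
\[
\psi(y)=\sigma(y+\beta)-\sigma(y)-\sigma(\beta)
\]
vanishes at zero and also has a Lipschitz inverse near zero.

Let $x'\in\RR^r$, $x'',x'''\in\RR^B$, and $U\in\RR^{B\times B}$. With $r+2B+1\le d$ hidden units, we realize the value $\pm\sigma(x_d/2)$ and the key
\[
\frac{\sigma(x'/2)}2+\frac{e_1}{4\sqrt B}\sum_{i=1}^B\Bigl[\sigma\bigl((Ux'')_i+x'''_i/2\bigr)-\sigma\bigl((Ux'')_i\bigr)\Bigr].
\]
Define $U$ through the local inverse by $\psi(U_{il}/2)=4\sqrt{Br}\,\eta j_{il}$. For $z=(i,l,\iota)$, use the slots of Lemma \ref{lem:test} for coordinate $1$ and the set $S_\iota$. A fixed slot with base point $a$ has $x''=x'''=0$ and $\sigma(x'/2)/2=\sqrt r\,a$. A moving slot has
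\[
x''=e_l/2,\qquad x'''=2\beta e_i,\qquad
\frac{\sigma(x'/2)}2=\sqrt r\,a-\frac{\sigma(\beta)}{4\sqrt B}e_1 .
\]
For a moving slot, all terms of the sum except term $i$ vanish. Its location is therefore $a+\eta j_{il}e_1$, which gives (iii). The target is $x_*=2\beta e_d$, and we choose the sign so that $v_0=|\sigma(\beta)|$.

We have $\|U\|_{\rm F}\le Cd^2t=o(1)$. Hence $\|A\|_2\le1/2+o(1)$, while $\|W^{\rm k}\|_2\le1/2+\sqrt2/4$. Tokens have norm at most $1/2+C\beta+o(1)\le1$, where this $C$ does not depend on $\beta$. Finally, $|\cZ|=B^2\lfloor\log_2N\rfloor\ge cd^2H$.

\medskip
\noindent{\bf ReLU Class.} Here the activation performs the lookup. Let $N=\lfloor\Lambda^\epsilon\rfloor$, $t=\Lambda^{-1/3}$, $s=\Lambda^{-2/5}$, and $\tau=8\sqrt{Br}\,t$. Let $x'\in\RR$, $x''\in\RR^B$, and $x'''\in\RR^{[B]\times\{-1,0,1\}}$. With $(c_{-1},c_0,c_1)=(1,-2,1)$, we realize the value $\relu(x_d/2)$ and the key
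\[
e_1\Bigl[\frac{\relu(x'/2)}2+\frac1{8\sqrt B}\sum_{i=1}^B\sum_{m=-1}^1c_m\relu\bigl((Ux'')_i+x'''_{im}/2\bigr)\Bigr],\qquad U_{il}=2\tau j_{il}.
\]
The target has $x'=4\sqrt r\,s$ and $x_d=1/2$. Its location is $se_1$, and $v_0=1/4$. The anchor is the zero token. Both have probability $1/3$.

For $z=(i,l,\iota)$ there are $N$ further slots, each with probability $1/(3N)$. Slot $j$ holds the zero token if $j\in S_\iota$. Otherwise it has $x''=e_l/2$ and $x'''_{im}=2\tau(m-j)$ for $m=-1,0,1$. For integers $y$, we have $\sum_mc_m\relu(y+m)=\mathbf 1\{y=0\}$. The rows other than $i$ contribute zero because $\sum_mc_m=0$. So slot $j$ has location $te_1$ if $j=j_{il}\notin S_\iota$, and location zero otherwise. The norm constraints hold because $d\tau N=o(1)$ and $\|W^{\rm k}\|_2\le1/2+\sqrt6/8$.

If $j_{il}\in S_\iota$, all locations except that of the target are zero. The function $g(a)=(a_1/s)e^{(s^2-|a|^2)/2}$ then gives $E_*\le2/(s^2\Lambda)=o(1)$.

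If $j_{il}\notin S_\iota$, let $g(se_1)=1$ and assume that $E(g)\le1$. Then $\|g\|\le\sqrt\Lambda$ and $|g(0)|,|g(te_1)|\le3\Lambda^\epsilon$. By \eqref{eq:taylor}, $t|\partial_1g(0)|\le7\Lambda^\epsilon$, and
\[
|1-g(0)|\le7\Lambda^\epsilon s/t+s^2\sqrt\Lambda=o(1).
\]
The anchor alone now gives $E(g)\ge0.24$. Finally, $|\cZ|=B^2\lfloor\log_2N\rfloor\ge cd^2\log\Lambda$.
\end{proof}

Since $\lambda\ge1/L$, we have $L\ge\sqrt\Lambda$. By Chebyshev's inequality and a union bound, $L$ independent draws from $\mu_z$ fail to be typical with probability at most
\begin{equation}\label{eq:typ}
300M^2/L=o(1).
\end{equation}
Let $F_b(X)=f_{\theta_b}(X,x_*^\circ)/v_0$. By \eqref{eq:out}, $F_b\in[0,1]$ on every sequence from any $\mu_z$, and clipping is inactive at this mask. On typical sequences, $0.3\le\hat p\le1.1/3$, so
\begin{equation}\label{eq:gap}
F_b(X)\ge0.9\quad\text{if }b_z=1,\qquad F_b(X)\le2/3\quad\text{if }b_z=0.
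\end{equation}
In the next two proofs, $z$ is uniform on $\cZ$, the tokens are i.i.d.\ from $\mu_z$, and $Z=|\cZ|$.

\subsection{Proof of the Lower Bound in Theorem \ref{thm:gen}}\label{app:lower}

\begin{proof}
Let $\mask=(x^{L+1})^\circ$ and $y=v_0\mathbf 1\{x^{L+1}=x_*\}$. Then $y$ is both the value of $x^{L+1}$ and a fixed multiple of its last coordinate. The query is the key of $x^{L+1}$. Let $R_b(z)$ be the risk of $f_{\theta_b}$ conditional on $z$.

Suppose that $b_z=1$ and the sequence is typical. By \eqref{eq:out}, the mean squared error on the $L$ tokens is $o(1)$. Every slot probability is at most $1/0.9$ times its frequency, so the error on a fresh token is also $o(1)$. Clipping can only reduce this error. Together with \eqref{eq:typ}, this gives $R_b(z)=o(1)$.

Suppose that $b_z=0$. The fresh token is $x_*$ with probability $1/3$. By \eqref{eq:typ} and \eqref{eq:gap}, $R_b(z)\ge(1-o(1))v_0^2/27$.

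Hence there are constants $R_0,c_1>0$ such that $R_b(z)\le R_0-c_1$ when $b_z=1$, and $R_b(z)\ge R_0+c_1$ when $b_z=0$. Condition on the latent variables of the $n$ examples, and let $n_z$ count the occurrences of $z$. Choose $b_z=\mathbf 1\{n_z\ge n/Z\}$. The conditional expectation of $R(f_{\theta_b})-\hat R(f_{\theta_b})$ is
\[
\sum_z\Bigl(\frac1Z-\frac{n_z}n\Bigr)\bigl(R_b(z)-R_0\bigr)\ge\frac{c_1}n\sum_z\Bigl|n_z-\frac nZ\Bigr| .
\]
Each $n_z$ is binomial with variance $V\ge n/(2Z)$, and its fourth central moment is at most $V+3V^2$. H\"older's inequality gives $\EE|n_z-n/Z|\ge V/\sqrt{1+3V}$. Therefore $\cG_n(\cF)\ge c\min\{1,\sqrt{Z/n}\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\begin{proof}
Fix the mask $x_*^\circ$, and let $0<\alpha\le1/2$. Under hypothesis $b$, let $y\in\{\pm1/2\}$ have conditional mean $\alpha v_0F_b(X)$. This function belongs to $\cF$, since it is obtained from $\theta_b$ by multiplying $w^{\rm v}$ by $\alpha$. The law of $X$ does not depend on $b$, and the conditional probability of $y=1/2$ lies in $[1/2,3/4]$. The Kullback--Leibler divergence between any two hypotheses on $n$ examples is thus at most $(16/3)n\alpha^2v_0^2\le2n\alpha^2$.

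By the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov}, there are at least $2^{Z/8}$ vectors $b$ with pairwise Hamming distances at least $Z/8$. By \eqref{eq:typ} and \eqref{eq:gap}, their regression functions have pairwise squared $L^2$ distances at least
\[
\tfrac18(1-o(1))(0.9-2/3)^2\alpha^2v_0^2\ge c\alpha^2 .
\]
Choose $\alpha^2=\min\{1,Z/n\}/100$. By Fano's inequality, every test among these hypotheses has average error probability at least
\[
1-\frac{2n\alpha^2+\log2}{(Z/8)\log2}\ge\frac12,
\]
because $Z$ is large. Apply this to the test that selects the regression function nearest to $\hat f$. For some hypothesis, $\EE\|\hat f-f^*\|_{L^2}^2\ge c\alpha^2$. The left side equals $\EE[R(\hat f)]-R(f^*)$, and $Z\ge cD(\cF)$.
\end{proof}

\end{document}
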